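# POINTWISE NOISE AMPLIFICATION IN WAVELET FRAME DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$ denoising model based on B-spline framelets never increases the Euclidean distance between two data sets. This paper asks what it can do at a single point. We consider the one-level model of order $m$ on a grid of $N^d$ points, with all high-pass weights comparable to $\lambda$, and exclude the total variation case $m=d=1$. In the worst case over signals, changing each sample by at most $\sigma\le\lambda$ moves a denoised value by an amount of exact order $\min\{\sigma N^{d/2},\omega\}$. Here $\omega=\sqrt{\lambda\sigma}$ for $d=1$, $\omega=\lambda/\sqrt{\log(e\lambda/\sigma)}$ for $d=2$, and $\omega=\lambda$ for $d\ge3$. When $d\ge2$ or $m\ge3$, and $N$ and $\lambda/\sigma$ are large, independent nondegenerate noise added to a suitable signal already produces a spike of this order. Sharp $\ell_p$ estimates and the sharp decay of the influence of distant samples are also obtained.

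**Key words.** wavelet frame, denoising, maximum norm stability, noise amplification

**AMS subject classifications.** 42C40, 65D10, 65D15

## 1. Introduction.

A standard way to recover a function from noisy samples is to denoise the samples and then use them as coefficients of a spline. For data $y$ on a uniform grid with $N^d$ points, Dong, Shen and Yang [6] analyze this procedure with the denoiser

$$\mathcal Dy=\arg\min_u\ \|u-y\|_{\ell_2}^2+\|\mathrm{diag}(\lambda)\mathcal Wu\|_{\ell_1},\tag{1.1}$$

where $\mathcal W$ is the one-level undecimated B-spline framelet transform of order $m$. Their $L_2$ error bound has three terms, for approximation, bias and noise. The last is proportional to the noise level $\sigma$, uniformly in $N$.

A mean square bound does not say where the noise goes. A nonlinear denoiser could collect the noise of many samples and release it at one point, where it would look like a feature of the signal. This leads to two questions:

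1. If each sample changes by at most $\sigma$, how far can one denoised value move?
2. Can the worst case occur when the change is random noise?

Throughout, the low-pass weight is zero, as in [6], and all high-pass weights are comparable to a number $\lambda>0$. For $0<\sigma\le\lambda$, both answers are expressed by the amplification factor

$$\Gamma=\min\{N^{d/2},\Gamma_d(\lambda/\sigma)\},\qquad \Gamma_d(\tau)=\begin{cases}\sqrt\tau,&d=1,\\ \tau/\sqrt{\log(e\tau)},&d=2,\\ \tau,&d\ge3.\end{cases}\tag{1.2}$$

### 1.1. Bounded perturbations.

For $m=d=1$, the model (1.1) is total variation denoising, which is nonexpansive in every $\ell_p$ norm. For every other pair $(m,d)$ and $2\le p\le\infty$, we prove that

$$\sup_y\ \sup_{\|\epsilon\|_\infty\le\sigma}\|\mathcal D(y+\epsilon)-\mathcal Dy\|_p\asymp\sigma\,\Gamma^{1-2/p},$$

where $\|\cdot\|_p$ is the normalized $\ell_p$ norm. In particular, the Lipschitz constant of $\mathcal D$ in the maximum norm has order $N^{d/2}$, the largest possible for a map that is nonexpansive in $\ell_2$. For fixed $\lambda$ and uniformly in $N$, the denoiser is Hölder continuous with exponent $1/2$ for signals and logarithmically continuous for images. For volumes it has no uniform modulus of continuity.

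The same three regimes govern locality. The samples at distance at least $R$ from a point can move its denoised value by $\lambda R^{-1/2}$, $\lambda(\log R)^{-1/2}$ and $\lambda$, respectively, and these orders are sharp.

### 1.2. Random noise.

For a linear map that is nonexpansive in $\ell_2$, independent noise of variance $\sigma^2$ has a response of variance at most $\sigma^2$ at each point. One might therefore expect the amplification above to need an adversary.

This expectation fails when $d\ge2$ or $m\ge3$. For large $\Gamma$, we construct a signal $y$ with $\|y\|_\infty\le C\lambda$ such that Gaussian white noise of variance $\sigma^2$ gives

$$\|\mathcal D(y+\epsilon)-\mathcal Dy\|_\infty\ge c\,\sigma\Gamma$$

with probability at least $1-CN^{-d}$. A similar statement holds for any independent centered noise with variance at most $\sigma^2$ and mean absolute value comparable to $\sigma$. Thus, on a large three-dimensional grid, arbitrarily weak noise can create a spike of order $\lambda$.

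Note that earlier error bounds for framelet models, such as [2, 6], are in mean square. The stability results in [5, 8] measure the data in the Euclidean norm. For (1.1), the only maximum norm bounds we know are the elementary ones, $\sigma N^{d/2}$ and $\sigma+C\lambda$. Total variation denoising obeys a comparison principle [4], and framelet models are closely related to it in the limit of fine grids [3]. The map $\mathcal D$ is piecewise affine, and its derivatives are orthogonal projectors [12, 13]. Our first question is therefore related to the maximum norm of $L_2$ spline projectors, which is bounded in one variable [11] and unbounded over planar triangulations [9].

Two tools below are borrowed. The upper bound is a Caccioppoli-type cut-off argument with a bounded dual field, as used for the total variation flow in [1]. The lower bound in several dimensions uses the Pólya urn flow of Levin and Peres [7].

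### 1.3. Organization of the paper.

Section 2 fixes the notation and proves the upper bound. Section 3 constructs the signals at which noise is amplified. Section 4 combines the two into the main theorems.

## 2. Stability Analysis.

### 2.1. Notation and preliminaries.

Let $\mathbb I=\{0,\dots,N-1\}^d$ with $N>m\ge1$. Distances in $\mathbb I$ are taken in the maximum norm, and $e_1,\dots,e_d$ are the unit vectors. A point $x$ is even or odd according to the parity of $|x|=x_1+\dots+x_d$. We write $\|u\|_p=(N^{-d}\sum_x|u[x]|^p)^{1/p}$, while $\|\cdot\|_{\ell_2}$ and $\langle\cdot,\cdot\rangle$ are not normalized. Expectation and probability are denoted by $\mathcal E$ and $\mathcal P$.

Up to shifts and signs, the B-spline framelet filters [10] are given by

$$\sum_{j=0}^m h_\ell[j]X^j=2^{-m}\binom m\ell^{1/2}(1-X)^\ell(1+X)^{m-\ell},\qquad 0\le\ell\le m.\tag{2.1}$$

For $i\in\{0,\dots,m\}^d$, let $h_i$ be the tensor product filter, and put $\mathbf m=(m,\dots,m)$. Two facts follow from (2.1).

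**(F1)** The $h_i$ form a basis of the sequences on $\{0,\dots,m\}^d$, and $h_i[0]>0$. Those with $i\ne0,\mathbf m$ annihilate the constants and the checkerboard $(-1)^{|x|}$. By counting dimensions, they span all filters that annihilate both.

**(F2)** The numbers $(-1)^{|x|}h_{\mathbf m}[x]$ are positive. They sum to $1/2$ on each parity class and equal $2^{-md}$ at each corner.

A *window* is a set $\alpha+\{0,\dots,m\}^d\subset\mathbb I$. For such a window and $i\ne0$, write $\gamma=(i,\alpha)$ and $\mathcal W_\gamma u=\sum_xh_i[x]u[\alpha+x]$. The penalty in (1.1) is $\sum_\gamma\lambda_\gamma|\mathcal W_\gamma u|$, where

$$\lambda\le\lambda_\gamma\le K\lambda .$$

Unless stated otherwise, positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $d,m,K$.

The optimality condition says that $u=\mathcal Dy$ if and only if there is $z$ with

$$y-u=\mathcal W^Tz,\qquad |z_\gamma|\le\tfrac12\lambda_\gamma,\qquad z_\gamma\mathcal W_\gamma u=\tfrac12\lambda_\gamma|\mathcal W_\gamma u|.\tag{2.2}$$

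Hence the *response* $v=\mathcal D(y+\epsilon)-\mathcal Dy$ satisfies

$$\epsilon-v=\mathcal W^T\zeta,\qquad|\zeta_\gamma|\le K\lambda,\qquad\zeta_\gamma\mathcal W_\gamma v\ge0.\tag{2.3}$$

Pairing (2.3) with $v$ gives $\|v\|_2\le\|\epsilon\|_2$. When $m=d=1$, each $\mathcal W_\gamma$ is a difference of two values, and pairing with $|v|^{p-2}v$ gives $\|v\|_p\le\|\epsilon\|_p$.

For integers $R\ge1$, put

$$\rho(R)=\sum_{r=1}^Rr^{1-d}.$$

This has order $R$, $\log(eR)$ and $1$ for $d=1$, $d=2$ and $d\ge3$. Given $0<\sigma\le\lambda$, let $R_*$ be the largest integer $R\le N$ with $R^d\rho(R)\le(\lambda/\sigma)^2$. Then $R_*^{d/2}\asymp\Gamma$.

### 2.2. A local estimate.

**PROPOSITION 2.1.** *For all $y,\epsilon$, all $x\in\mathbb I$ and all integers $R\ge1$, the response satisfies*

$$|v[x]|\le\Big(\sum_{\mathrm{dist}(x',x)<R}\epsilon[x']^2\Big)^{1/2}+C\lambda\rho(R)^{-1/2}.\tag{2.4}$$

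*Moreover, for $0<\sigma\le\lambda$,*

$$|v[x]|\le\Big(\sum_{\mathrm{dist}(x',x)<R_*}\epsilon[x']^2\Big)^{1/2}+C\sigma\Gamma.\tag{2.5}$$

*Proof.* Define the cut-off

$$\eta[x']=\rho(R)^{-1}\sum_{\mathrm{dist}(x',x)<r\le R}r^{1-d}.$$

Then $0\le\eta\le1$, $\eta[x]=1$, and $\eta$ vanishes at distance at least $R$ from $x$. Let $\xi[x']$ be the maximum of $|\eta[x'']-\eta[x']|$ over $\mathrm{dist}(x'',x')\le m$. At distance $r$ from $x$ we have $\xi\le C\rho(R)^{-1}(r+1)^{1-d}$, and $\xi=0$ if $r\ge R+m$. Therefore $\|\xi\|_{\ell_2}^2\le C/\rho(R)$.

Let $\eta_\gamma$ be the minimum of $\eta$ on the window of $\gamma$. On that window $0\le\eta^2-\eta_\gamma^2\le2\eta\xi$. By (2.3),

$$\langle\epsilon-v,\eta^2v\rangle=\sum_\gamma\eta_\gamma^2\,\zeta_\gamma\mathcal W_\gamma v+\sum_\gamma\zeta_\gamma\mathcal W_\gamma\big((\eta^2-\eta_\gamma^2)v\big)\ge-C\lambda\langle\xi,\eta|v|\rangle .$$

The Cauchy–Schwarz inequality gives $\|\eta v\|_{\ell_2}\le\|\eta\epsilon\|_{\ell_2}+C\lambda\|\xi\|_{\ell_2}$, which implies (2.4).

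If $R_*<N$, its maximality gives $\lambda\rho(R_*)^{-1/2}\le C\sigma R_*^{d/2}$, and (2.5) follows. If $R_*=N$, then (2.5) follows from $\|v\|_{\ell_2}\le\|\epsilon\|_{\ell_2}$. ∎

### 2.3. Signals with a prescribed sign pattern.

The lower bounds use signals that $\mathcal D$ only just maps to zero. Fix a sequence $w$ and, with $\operatorname{sgn}0=0$, put

$$z_\gamma=\tfrac12\lambda_\gamma\operatorname{sgn}(\mathcal W_\gamma w),\qquad J_\gamma(u)=|\mathcal W_\gamma u|-\operatorname{sgn}(\mathcal W_\gamma w)\,\mathcal W_\gamma u,\qquad J=\sum_\gamma J_\gamma .$$

Each $J_\gamma$ is nonnegative and sublinear. Moreover,

$$|\mathcal W_\gamma u|=J_\gamma(u)\ \text{ if }\mathcal W_\gamma w=0,\qquad\operatorname{sgn}(\mathcal W_\gamma w)\,\mathcal W_\gamma u\ge-J_\gamma(u)\ \text{ for all }\gamma.\tag{2.6}$$

**LEMMA 2.2.** *(i) Let $y=\mathcal W^Tz$. Then $\mathcal Dy=0$, and for every $\epsilon$ the sequence $u=\mathcal D(y+\epsilon)$ satisfies*

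$$\lambda J(u)\le\|\epsilon\|_{\ell_2}^2,\qquad\langle u,w'\rangle\ge\langle\epsilon,w'\rangle\quad\text{whenever }J(w')=0 .$$

*(ii) Suppose that $\epsilon-w=\mathcal W^T\zeta$ with $|\zeta_\gamma|\le\lambda/2$ and $\zeta_\gamma\mathcal W_\gamma w\ge0$. Then $y=\mathcal W^T(z-\zeta)$ satisfies $\mathcal Dy=0$ and $\mathcal D(y+\epsilon)=w$.*

*In both cases $\|y\|_\infty\le C\lambda$.*

*Proof.* (i) Expanding the square in (1.1) shows that $u$ minimizes $\|u-\epsilon\|_{\ell_2}^2+\sum_\gamma\lambda_\gamma J_\gamma(u)$. This gives $\mathcal Dy=0$, and comparison with the zero sequence gives the first inequality. If $J(w')=0$, then $J_\gamma(u+tw')\le J_\gamma(u)$ for $t>0$. Hence $\|u+tw'-\epsilon\|_{\ell_2}\ge\|u-\epsilon\|_{\ell_2}$, and differentiating the square at $t=0$ gives the second inequality.

(ii) We have $|z_\gamma-\zeta_\gamma|\le\lambda_\gamma/2$ and $y+\epsilon=w+\mathcal W^Tz$. Both claims follow from (2.2).

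The bound on $y$ holds because each point lies in boundedly many windows. ∎

## 3. Construction of Amplifying Signals.

### 3.1. Patterns with switches.

We build an oscillation whose amplitude falls from $1$ at the origin to about $R^{-d/2}$ far away. Vanishing framelet coefficients tie the far amplitudes to the one at the origin. In the far region we add many small modifications, called *switches*. Each can be turned on or off without violating the sign pattern, and this allows noise of mean zero to push in one direction.

**PROPOSITION 3.1.** *Let $d\ge2$ or $m\ge3$. There is an integer $C_0$ with the following property. For every integer $R\ge1$ there are sequences $w_\emptyset,\phi_1,\dots,\phi_M$ supported in $Q=\{0,\dots,C_0R-1\}^d$, with $M\asymp R^d$, that satisfy (a)–(c) below. Here $w_B=w_\emptyset+\sum_{j\in B}\phi_j$, and $J$ is formed from $w=w_{\{1,\dots,M\}}$ and the windows in $Q$.*

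*(a) We have $\|w_\emptyset\|_{\ell_2}\le C$ and $\|\phi_j\|_\infty\asymp\|\phi_j\|_{\ell_2}\asymp R^{-d/2}$. The supports of the $\phi_j$ are disjoint. They have distance at least $R$ from $0$ and $e_1$, and distance greater than $m$ from $\mathbb Z^d\setminus Q$.*

*(b) $J(w_B)=0$ for every $B\subset\{1,\dots,M\}$.*

*(c) For every $B$ and every $u$,*

$$|\langle u,w_B\rangle|\le C\big(|u[0]|+|u[e_1]|\big)+C\rho(R)^{1/2}J(u).$$

#### 3.1.1. Proof for $d\ge2$.

*Step 1: amplitudes.* Put $\theta=2^{-md}$ and $q=2^{md}-1\ge3$. For $0\le r<2dR$, let

$$A_r=\max\{2^{-r},\ \rho(R)^{-1/2}(r+d)^{1-d},\ R^{-d/2}\}.$$

Then $A_0=1$, $1\le A_r/A_{r+1}<3$, and $A_r=R^{-d/2}$ for $r\ge dR$. The layer $\{n\in\mathbb Z_{\ge0}^d:|n|=r\}$ has $L_r\asymp(r+1)^{d-1}$ elements, so

$$\sum_{r<2dR}L_rA_r^2\le C,\qquad L_rA_r\ge c\,\rho(R)^{-1/2}.\tag{3.1}$$

For $|n|=r<2dR$, put $a_n=(-q)^{-\lfloor\log_q(1/A_r)\rfloor}$. Then $|a_n|\asymp A_r$, and $a_n/a_{n+e_j}$ is either $1$ or $-q$.

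*Step 2: the pattern.* Let $b=2m+2$. *Block* $n$ is the cube $5bn+\{0,\dots,5b-1\}^d$. Divide it into $5^d$ *cells* of side $b$, and call the union of the middle $3^d$ cells its *core*.

We deform the blocks into *pieces*, as in a jigsaw puzzle. Whenever $a_n=-qa_{n+e_j}$, take the cell of block $n+e_j$ at the center of the face shared with block $n$, and transfer it to piece $n$. We call this cell a *tab*. Each piece is a face-connected union of cells and contains the core of its block.

Set $w_\emptyset[x]=(-1)^{|x|}a_n$ on piece $n$, and $w_\emptyset=0$ outside the pieces. In each block with $dR\le|n|<2dR$, choose two corners of the central cell that differ by $(b-1)e_1$. These two *holes* have opposite parity. The switch of this block equals $-w_\emptyset$ at its holes and zero elsewhere. With $C_0=10db$, property (a) follows from the construction and (3.1).

A window without a hole sees the same values of $w_B$ and $w$. A window with a hole lies in a core and contains only one hole, so on it $w_B$ equals $w$ or $w_\emptyset$. On such a window, the coefficients of $w_\emptyset$ with $i\ne\mathbf m$ vanish. By (F2), its coefficient with $i=\mathbf m$ has the same sign as that of $w$. This proves (b).

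*Step 3: local estimates.* Fix $u$. Let $J_n$ be the sum of $J_\gamma(u)$ over the windows in $Q$ that meet block $n$ or an adjacent block, so that $\sum_nJ_n\le CJ(u)$. Piece $n$ contains the even point $x_n=5bn$ and the odd point $x_n'=x_n+e_1$. Put

$$T_n=\frac{u[x_n]-u[x_n']}{2a_n}.$$

Call a window *plain* if $w$ is a multiple of the checkerboard on it. By (F1) and (2.6), the difference of $u$ between two points of equal parity in a plain window is bounded by $C\sum J_\gamma(u)$, summed over that window.

The points of a piece other than its holes are covered by a family of plain windows that is connected under unit shifts. Indeed, a window can slide between face-adjacent cells without holes. Inside the core, the holes exclude only two separated interior cubes of window positions, each of side $m+1$. Since $d\ge2$, two windows that differ by a unit shift share points of both parities. Thus, for $x$ in piece $n$ and not a hole,

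$$|u[x]-u[\bar x]|\le CJ_n,\tag{3.2}$$

where $\bar x\in\{x_n,x_n'\}$ has the parity of $x$.

Next we show that, for $n'=n+e_j$,

$$|T_n-T_{n'}|\le C(J_n+J_{n'})/|a_n|.\tag{3.3}$$

If $a_n=a_{n'}$, plain windows cross the common face, and the argument for (3.2) applies.

Suppose that $a_n=-qa_{n'}$. As $b$ is even and $d\ge2$, the face of the tab farthest from block $n$ has an even corner and an odd corner. At each of them, take the window that has this point as a corner and extends away from the tab in every coordinate. All its other points lie in piece $n'$ and are not holes. By (F2), the coefficient of $w$ with $i=\mathbf m$ on this window is

$$\pm\big(\theta a_n+(1-\theta)a_{n'}\big)=0.$$

By (2.6) and (3.2), both of the numbers

$$\theta u[x_n]+(\tfrac12-\theta)u[x_{n'}]-\tfrac12u[x'_{n'}],\qquad-\theta u[x_n']-(\tfrac12-\theta)u[x'_{n'}]+\tfrac12u[x_{n'}]$$

are therefore $O(J_n+J_{n'})$. Their sum is $2\theta a_n(T_n-T_{n'})$, which proves (3.3).

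Now let $x$ be a hole in piece $n$. Put $s=\operatorname{sgn}w_\emptyset[x]$ and $\beta=u[x]-u[\bar x]$, and use the window $x+\{0,\dots,m\}^d$. For any $i\ne0,\mathbf m$, the coefficients of $w$ and $u$ are

$$-h_i[0]w_\emptyset[x]\qquad\text{and}\qquad h_i[0]\beta+O(J_n).$$

For $i=\mathbf m$ they are

$$(1-\theta)w_\emptyset[x]\qquad\text{and}\qquad\pm a_nT_n+\theta\beta+O(J_n).$$

The sign inequality in (2.6) gives $-C|a_nT_n|-CJ_n\le s\beta\le CJ_n$. Together with (3.2), this shows that

$$|u[x]-u[x_n]|\le C|a_nT_n|+CJ_n\qquad\text{for all }x\text{ in piece }n.\tag{3.4}$$

*Step 4: summation.* Choose $n$ uniformly in layer $r\ge1$, and move to $n-e_j$ with probability $n_j/r$. This is Pólya's urn run backwards. Every point of layer $r-1$ is reached with the same probability $(r-1+d)/(rL_r)$, so the new point is again uniform.

Let $\overline T_r$ be the mean of $|T_n|$ over layer $r$. Taking expectations in (3.3) gives

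$$\overline T_r\le\overline T_{r-1}+\frac C{L_rA_r}\sum_{|n|\in\{r-1,r\}}J_n .$$

By (3.1), it follows that $\overline T_r\le|T_0|+C\rho(R)^{1/2}J(u)$ for all $r$.

On piece $n$, the sequence $w_B$ has sum zero and is bounded by $|a_n|\le1$. Hence (3.4) yields

$$|\langle u,w_B\rangle|\le C\sum_rL_rA_r^2\,\overline T_r+CJ(u).$$

Since $T_0=(u[0]-u[e_1])/2$, property (c) follows from (3.1). ∎

#### 3.1.2. Proof for $d=1$ and $m\ge3$.

Write $\tilde u[\alpha]=(-1)^\alpha(u[\alpha+1]-u[\alpha])$. By (2.1), the high-pass coefficients of $u$ on a window are, up to nonzero constants, the filters

$$g_l=(1-X)^l(1+X)^{m-1-l},\qquad0\le l\le m-1,$$

applied to $m$ consecutive values of $\tilde u$. These filters form a basis of $\mathbb R^m$. Those with $l\ge1$ span the vectors with sum zero, and those with odd $l$ span the antisymmetric vectors.

*Step 1: the pattern.* Put $q=2^{m-1}-1\ge3$. Let $j_*\ge0$ be minimal with $q^{j_*}\ge\sqrt R$, and put $a=(-q)^{-j_*}$. Starting at $\alpha=0$, let $a_\alpha=(-q)^{-j}$ on consecutive runs of $2m$ indices, for $j=0,\dots,j_*-1$. Then let $a_\alpha=a$ on a last run, whose even length is of order $R$ and large enough for the switches below. On these runs define

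$$w_\emptyset[\alpha]=-a/2\quad(\alpha\text{ even}),\qquad w_\emptyset[\alpha]=a_\alpha-a/2\quad(\alpha\text{ odd}),$$

and extend by zero. Then $\tilde w_\emptyset[\alpha]=a_\alpha$ whenever $\alpha$ and $\alpha+1$ lie in the runs. Only these differences are used in Step 2.

Let $k=1$ for odd $m$ and $k=2$ for even $m$, and put $L=2m+1$. A *gap* is a set of $k$ consecutive indices. For even $\beta$, the switch at $\beta$ is the finitely supported $\phi$ with $\tilde\phi=-a$ on the four gaps starting at $\beta,\ \beta+L,\ \beta+3L,\ \beta+4L$, and $\tilde\phi=0$ elsewhere.

For $k=1$, this $\phi$ equals $-a$ at $L$ points and $a$ at $L$ points. For $k=2$, it equals $-a$ at two points and $a$ at two points. In both cases its sum is zero. Place $R$ switches in the last run with spacing $6L$, leaving at least $R+L$ free indices at each end. Then (a) holds.

A window meets at most one gap, so on it $\tilde w_B$ equals $\tilde w$ or the constant $a$. In the second case the filters $g_l$ with $l\ge1$ vanish on $\tilde w_B$, and $g_0$ has the sign of $a$ on both $\tilde w_B$ and $\tilde w$. This proves (b).

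*Step 2: the estimate.* Put $t_\alpha=\tilde u[\alpha]/a_\alpha$. Let $\alpha<\alpha'$ be successive indices outside the gaps. We claim that $t_\alpha-t_{\alpha'}$ is a combination, with multipliers $O(\sqrt R)$, of boundedly many nearby coefficients $\mathcal W_\gamma u$ for which $\mathcal W_\gamma w=0$. There are three cases.

- Where $\tilde w$ is constant, use the filters $g_l$ with $l\ge1$.
- At the end of a run, $g_0$ vanishes on $(a_\alpha,-a_\alpha/q,\dots,-a_\alpha/q)$. Its value on $\tilde u$ is $a_\alpha$ times the difference between $t_\alpha$ and a convex combination of $t_{\alpha+1},\dots,t_{\alpha+m-1}$. Combine this with the first case.
- Across a gap, use the window centered at the gap, which exists because $m-k$ is even and at least $2$. There $\tilde w$ is symmetric, so all antisymmetric filters vanish on it.

By (2.6), $|t_\alpha-t_0|\le C\sqrt R\,J(u)$ outside the gaps.

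If $\alpha$ is the first index of a gap, use the window on which $\tilde w=(a,\dots,a,0)$. The sign inequality in (2.6), applied to $g_0$ and $g_1$, gives

$$-qt_0-C\sqrt R\,J(u)\le t_\alpha\le t_0+C\sqrt R\,J(u).$$

The reflected window gives the same bound for the last index of a gap. Thus $|t_\alpha|\le C|t_0|+C\sqrt R\,J(u)$ for all $\alpha$.

The amplitudes decay geometrically, $w_\emptyset$ alternates between $\pm a/2$ on the last run, and the switches have sum zero. Hence

$$\Big|\sum_{\beta>\alpha}w_B[\beta]\Big|\le C|a_\alpha|,\qquad\Big|\sum_\beta w_B[\beta]\Big|\le C,\qquad\sum_\alpha a_\alpha^2\le C.$$

Summation by parts gives $|\langle u,w_B\rangle|\le C|u[0]|+C\sum_\alpha a_\alpha^2|t_\alpha|$. As $t_0=u[1]-u[0]$ and $\rho(R)=R$, this proves (c). ∎

### 3.2. The piecewise linear framelet in one dimension.

For $m=2$ and $d=1$, the two high-pass coefficients are multiples of the sum and the difference of consecutive slopes. A vanishing coefficient cannot change the size of the slope, so the preceding construction is unavailable. We instead solve (2.3) directly.

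**PROPOSITION 3.2.** *Let $m=2$ and $d=1$. There is an integer $C_0$ such that, for every integer $R\ge1$, there are $w,\epsilon$ on $\{0,\dots,C_0R-1\}$ and multipliers $\zeta$ on its windows with*

$$\epsilon-w=\mathcal W^T\zeta,\qquad\zeta_\gamma\mathcal W_\gamma w\ge0,\qquad|\zeta_\gamma|\le CR^{1/2},\qquad\|\epsilon\|_\infty\le CR^{-1/2}.$$

*Moreover, $w[0]=1/4$ and $\epsilon[\alpha]=0$ for $\alpha<R$.*

*Proof.* We construct $w$ on $\{0,\dots,P\}$ with nonzero slopes $s_\alpha=w[\alpha+1]-w[\alpha]$, and extend all sequences by zero. The slopes are grouped into consecutive *sections*. Their modulus is constant in each section, decreases from one section to the next, and is always at least $cR^{-1/2}$.

Put $F_\alpha=\sum_{\beta\le\alpha}(w-\epsilon)[\beta]$. Let $G_\alpha$ be the sum of $F_\beta s_\beta$ over those $\beta\le\alpha$ that lie in the section of $\alpha$. We will arrange that

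$$F_P=0,\qquad|G_\alpha|\le C,\qquad G_\alpha\ge0\text{ at the end of each section},\qquad G_{P-1}=0.\tag{3.5}$$

These conditions produce $\zeta$. Indeed, with $t_\alpha=(u[\alpha+1]-u[\alpha])/s_\alpha$, two summations by parts give

$$\langle\epsilon-w,u\rangle=\sum_{\alpha<P}F_\alpha s_\alpha t_\alpha=\sum_{\alpha\text{ not an end}}G_\alpha(t_\alpha-t_{\alpha+1})+\sum_{\alpha\text{ an end}}G_\alpha t_\alpha .$$

Within a section, $t_\alpha-t_{\alpha+1}$ is a multiple of a framelet coefficient that vanishes on $w$. At the end of a section other than the last, $t_\alpha$ is the mean of the two expressions $t_\alpha\pm(s_{\alpha+1}/s_\alpha)t_{\alpha+1}$. Each is a multiple of a framelet coefficient and is positive for $u=w$. All the multipliers are $O(R^{1/2})$.

A *tooth* of height $h$ is a pair of steps $0\to h\to0$. If $\epsilon=0$ on it, a tooth changes $F$ by $h$ and $G$ by $-h^2$.

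Let $j_*\ge2$ be minimal with $8^{j_*}\ge\sqrt R$. For $2\le j<j_*$, section $j$ has $\epsilon=0$ and step size $4^{-j}$. It descends from $2^{-j}$ to $0$, makes $n_j$ teeth, and climbs to $2^{-j-1}$. Let $\Phi_j$ be the value of $F$ at its start, and put $X_j=n_j4^{-j}$.

During the descent $F\le\Phi_j+1$, and during the climb $F\ge\Phi_j+X_j$. The final value of $G$ in this section is therefore at least

$$2^{-j-1}\big[(1-2^{1-j})X_j-\Phi_j-2\big].$$

Choose the least $n_j$ that makes this nonnegative. Then

$$\Phi_{j+1}\le\Phi_j+X_j+2\le2(1+2^{1-j})\Phi_j+7 .$$

Since $\Phi_2=1/4$, we get $\Phi_j\le C2^j$ and $n_j\le C8^j$. It also follows that $|G|\le C$ on these sections.

The last section has step size $s=8^{-j_*}\asymp R^{-1/2}$. With $\epsilon=0$, it descends from $2^{-j_*}$ to $0$, during which $F\le C2^{j_*}$, and then makes $R$ teeth. Up to this point $|F|\le C/s$ and $|G|\le C$. Denote the current values by $F^*$ and $G^*$, and put

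$$f=F^*/R,\qquad g=-G^*/(Rs).$$

Both numbers are $O(s)$. Add $R$ more teeth, with $\epsilon=s+g$ at each peak and $\epsilon=f-g$ at the following zero. Each changes $F$ by $-f$ and $G$ by $gs$. Thus $F$ and $G$ end at zero, and (3.5) holds. The total length is $P\le C8^{j_*}+4R\le CR$. ∎

## 4. Amplification of Noise.

### 4.1. Random noise.

**THEOREM 4.1.** *Let $0<\sigma\le\lambda$, and let $\epsilon$ have independent entries with mean zero and variance at most $\sigma^2$.*

*(i) For all $m$ and $d$, every signal $y$ and every $x\in\mathbb I$,*

$$\mathcal E\,|\mathcal D(y+\epsilon)[x]-\mathcal Dy[x]|\le C\sigma\Gamma .$$

*(ii) Let $d\ge2$ or $m\ge3$. Suppose that $\mathcal E|\epsilon[x]|\ge\kappa\sigma$ for all $x$ and some $\kappa>0$, and that $\Gamma\ge\Gamma_0$. Then there is a deterministic signal $y$ with $\|y\|_\infty\le C\lambda$ such that*

$$\|\mathcal D(y+\epsilon)-\mathcal Dy\|_p\ge c\,\sigma\Gamma^{1-2/p}\qquad\text{for all }2\le p\le\infty$$

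*with probability at least $1-CN^{-d}-\mathcal P(\|\epsilon\|_2>2\sigma)\ge1/2$. For this signal and some $x$, the expectation in (i) is at least $c\,\sigma\Gamma$. The constants $c,C,\Gamma_0$ in (ii) depend only on $d,m,K,\kappa$.*

*Proof.* Part (i) follows from (2.5) and Jensen's inequality.

For (ii), let $R=\lfloor c_1R_*\rfloor$, where $c_1\le1/C_0$ is fixed below. We then take $\Gamma_0$ large enough that $R\ge1$. Place $\nu=\lfloor N/(C_0R)\rfloor^d\asymp(N/R)^d$ disjoint translates of the construction of Proposition 3.1 in $\mathbb I$.

Let $w_\emptyset$, $w$ and $w_B$ now denote sums over all copies, and let $J$ be formed on the whole grid. A window that is not contained in one copy meets no switch, so $J(w_B)=0$ still holds. Take $y$ from Lemma 2.2(i), and put $u=\mathcal D(y+\epsilon)$. Since $\mathcal Dy=0$, this is the response.

Let $S$ be the mean of $|u|$ over the $2\nu$ translates of $0$ and $e_1$. Lemma 2.2(i) and Proposition 3.1(c) give, for every $B$,

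$$\langle\epsilon,w_B\rangle\le\langle u,w_B\rangle\le C\nu S+C\rho(R)^{1/2}\lambda^{-1}\|\epsilon\|_{\ell_2}^2.\tag{4.1}$$

Choose $B=\{j:\langle\epsilon,\phi_j\rangle>0\}$. The left side becomes

$$Z=\langle\epsilon,w_\emptyset\rangle+\sum_j\langle\epsilon,\phi_j\rangle_+ .$$

Conditioning on an entry of $\epsilon$ at which $|\phi_j|$ is largest, Jensen's inequality gives

$$\mathcal E\langle\epsilon,\phi_j\rangle_+=\tfrac12\mathcal E|\langle\epsilon,\phi_j\rangle|\ge\tfrac12\kappa\sigma\|\phi_j\|_\infty .$$

Hence $\mathcal EZ\ge c\kappa\nu\sigma R^{d/2}$. The switches have disjoint supports, so $\mathrm{Var}(Z)\le C\nu\sigma^2$. By Chebyshev's inequality, $Z\ge\mathcal EZ/2$ outside an event of probability at most $C\kappa^{-2}N^{-d}$.

If also $\|\epsilon\|_2\le2\sigma$, then (4.1) yields

$$S\ge\sigma R^{d/2}\Big(c\kappa-C\frac\sigma\lambda\big(R^d\rho(R)\big)^{1/2}\Big)\ge\sigma R^{d/2}\big(c\kappa-Cc_1^{d/2}\big).$$

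The constants here do not depend on $c_1$. Fixing $c_1$ small gives $S\ge c\,\sigma\Gamma$, and therefore

$$\|u\|_p\ge cR^{-d/p}S\ge c\,\sigma\Gamma^{1-2/p}.$$

Markov's inequality gives $\mathcal P(\|\epsilon\|_2>2\sigma)\le1/4$. Since $N^d\ge\Gamma_0^2$, the event above has probability at least $1/2$ for large $\Gamma_0$. Thus $\mathcal ES\ge c\,\sigma\Gamma$, which proves the last claim. ∎

For Gaussian noise, $\mathcal P(\|\epsilon\|_2>2\sigma)\le CN^{-d}$, which gives the statement in section 1.2. Theorem 4.1 shows that the denoiser can concentrate at one point a fixed fraction of the noise energy of about $\Gamma^2$ samples.

### 4.2. Bounded and distant perturbations.

**THEOREM 4.2.** *Let $(m,d)\ne(1,1)$.*

*(i) For $0<\sigma\le\lambda$ and $2\le p\le\infty$,*

$$\sup_y\ \sup_{\|\epsilon\|_\infty\le\sigma}\|\mathcal D(y+\epsilon)-\mathcal Dy\|_p\asymp\sigma\,\Gamma^{1-2/p}.$$

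*(ii) For integers $R\ge1$ and $N\ge C_0R$,*

$$\sup|\mathcal D(y+\epsilon)[x]-\mathcal Dy[x]|\asymp\lambda\,\rho(R)^{-1/2},$$

*where the supremum is over all $x$, all $y$, and all $\epsilon$ that vanish at distance less than $R$ from $x$.*

*Both statements remain true if $y$ is restricted to $\|y\|_\infty\le C\lambda$.*

*Proof.* (i) The response satisfies $\|v\|_2\le\sigma$, and $\|v\|_\infty\le C\sigma\Gamma$ by (2.5). The upper bound follows from $\|v\|_p\le\|v\|_2^{2/p}\|v\|_\infty^{1-2/p}$.

For the lower bound, $y=0$ and $\epsilon\equiv\sigma$ give $v\equiv\sigma$. This suffices when $\Gamma$ is bounded, so assume that $\Gamma$ is large. If $d\ge2$ or $m\ge3$, apply Theorem 4.1(ii) to independent random signs $\pm\sigma$.

If $(m,d)=(2,1)$, take $R=\lfloor R_*/C_0\rfloor$ and place $\lfloor N/(C_0R)\rfloor$ disjoint copies of the construction of Proposition 3.2 in $\mathbb I$. Multiply $w,\epsilon,\zeta$ by $c\,\sigma R^{1/2}$. Since $R\le\lambda/\sigma$, a small $c$ ensures that $\|\epsilon\|_\infty\le\sigma$ and $|\zeta_\gamma|\le\lambda/2$. Lemma 2.2(ii) gives a response with

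$$\|v\|_p\ge c\,\sigma R^{1/2-1/p}\asymp\sigma\Gamma^{1-2/p}.$$

(ii) The upper bound is (2.4). For $(m,d)=(2,1)$, multiply one copy of the construction of Proposition 3.2 by $c\lambda R^{-1/2}$ and apply Lemma 2.2(ii).

In the other cases, take one copy of the construction of Proposition 3.1, and put $\phi=\sum_j\phi_j$. Then

$$\langle\phi,w\rangle-\langle\phi,w_\emptyset\rangle=\|\phi\|_{\ell_2}^2\asymp1.$$

For $\delta>0$, one of the choices $\epsilon=\pm\delta\phi$ therefore has $\langle\epsilon,w_B\rangle\ge c\delta$ for some $B$. Inequality (4.1), which is deterministic and holds with $\nu=1$, gives

$$|u[0]|+|u[e_1]|\ge c\delta-C\rho(R)^{1/2}\delta^2/\lambda .$$

Take $\delta$ to be a small multiple of $\lambda\rho(R)^{-1/2}$. Since $\epsilon$ vanishes at distance less than $R$ from $0$ and $e_1$, this completes the proof. ∎

Letting $\sigma\to0$ in Theorem 4.2(i) gives the order $N^{d/2}$ of the Lipschitz constant. Part (ii) limits how well $\mathcal D$ can be computed from local patches. To determine a denoised value within a small tolerance $\delta$ for all data and all grid sizes, the patch radius must be of order $(\lambda/\delta)^2$ when $d=1$, and exponential in $(\lambda/\delta)^2$ when $d=2$. When $d\ge3$, no radius suffices.

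*Remark 4.3.* Proposition 2.1 uses only that the filters are bounded in number, size and support. It therefore holds for every $\ell_1$ analysis penalty of this kind, and the B-spline framelets with $(m,d)\ne(1,1)$ attain the largest order of amplification in that class. The effect does not come from the boundary, since the constructions can be placed anywhere in the grid.

The lower bounds concern specially constructed oscillating signals, and nothing is claimed about typical ones. They also assume that all high-pass weights are positive, so they do not cover the penalties restricted to $|i|\ge k\ge2$ in [6, section 3]. For $(m,d)=(2,1)$, the worst case is settled by Theorem 4.2, but the exact order under random noise is not determined here.
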